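# A Short Proof of the Automata-Theoretic Boundary for Interval Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bahmani, Paul, Schewe, Soudjani and Trivedi identified which nondeterministic parity automata can be used in products with finite interval Markov decision processes (IMDPs). Good-for-MDP automata suffice for stable IMDPs, in which every possible transition has a positive lower bound, while general IMDPs need good-for-games automata. We give a short and complete proof of this characterization. For a stable IMDP, we build one Markov chain from its transition graph and the specification, and we apply the good-for-MDP property to that chain once. The resulting way of resolving nondeterminism serves every policy, once the policy's tail is replaced, against every nature. This argument needs neither a stochastic game nor an optimal policy for the IMDP, and it only requires the automaton to be good for Markov chains that satisfy the specification almost surely. The general case follows from a known construction for letter games.

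## I. Introduction

When the transition probabilities of a system are known only up to intervals, a controller must meet its specification however those probabilities are chosen. For an $\omega$-regular specification, the usual method is to form a product with an automaton and let the controller resolve the automaton's nondeterminism. The method is exact only if this additional task costs the controller nothing.

**Stable and unstable IMDPs.** Bahmani et al. [1] call an IMDP *stable* if every transition with a positive upper bound has a positive lower bound. Their main result is that good-for-MDP (GFM) automata [2] preserve the optimal worst-case satisfaction probability of stable IMDPs, whereas for the class of all IMDPs the good-for-games (GFG) property [3] is sufficient and necessary.

Their development passes through a stochastic parity game in which the adversary, called nature, chooses among the possibly exponentially many corners of a polytope. It uses the positional determinacy of such games; see also [4], [5]. The equality of probabilities for GFM automata is stated in [1, Sec. IV-B] without a separate proof, and the appendix there treats the qualitative case.

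**Why is the stable case not immediate?** Fixing one distribution per state and action preserves the values $0$ and $1$, but not the values in between. Nor can we fix an optimal nature in the product and then appeal to the GFM property. That nature may react to the automaton's state, so the resulting MDP need not be a product with the automaton.

One way around this is to extract an optimal finite-memory policy from the stochastic game, apply the GFM property to a Markov chain induced by that policy, and transfer the result to all natures. We show that the game and the optimal policy are unnecessary. A single chain, built before any policy is chosen, contains every finite path that matters.

**Earlier work.** End components and their recurrence properties go back to Courcoubetis and Yannakakis [6] and de Alfaro [7]. Wolff, Topcu and Murray [8] used them with deterministic automata for uncertain MDPs with a fixed graph. Schewe, Tang and Zhanabekova [9] showed, for Büchi automata, that the GFM property can be tested on Markov chains and coincides with its qualitative variant. Our proof does not use these two results and recovers them. For unstable IMDPs we follow Boker and Lehtinen [10, Lemmas 13 and 14], and we claim no new idea there.

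**Contributions.** For finite IMDPs and nondeterministic parity automata:

1. We prove the stable case by a direct comparison that holds for each nature separately (Proposition 3.4). Its only cited ingredients are determinization and positional optimal policies for ordinary MDPs.
2. We obtain both parts of the characterization in [1] as equivalences (Theorem 3.1).
3. For stable IMDPs and GFM automata, we deduce the reduction to reachability and the polynomial-time qualitative analysis of [1] (Section IV).

Our histories record states and actions. Remark 2 matches this convention with the state-only histories of [1], and it is the only place where a result on stochastic games is quoted. We do not revisit the numerical algorithms of [1] or its complexity bounds for unstable IMDPs.

## II. Preliminaries

**Definition 1 (IMDP).** An IMDP $\mathcal M=(X,x_0,A,\overline P,\underline P,\mathcal{AP},L)$ has a finite set $X$ of states, an initial state $x_0$, a finite set $A$ of actions, bounds $\underline P,\overline P:X\times A\times X\to[0,1]$, and a labeling $L:X\to\Sigma$ with finite alphabet $\Sigma=2^{\mathcal{AP}}$. Each state $x$ has a nonempty set $\Gamma(x)$ of enabled actions. A distribution $p$ on $X$ is *feasible* for $(x,a)$ if $\underline P(x,a,\cdot)\le p\le\overline P(x,a,\cdot)$. One must exist for every $a\in\Gamma(x)$. We write
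$$\mathrm{Post}(x,a)=\{x' : \overline P(x,a,x')>0\}.$$

The IMDP is *stable* if $\underline P(x,a,x')>0$ for all $x'\in\mathrm{Post}(x,a)$. We then write $\eta$ for the least positive lower bound. An MDP is an IMDP with $\underline P=\overline P$, and a Markov chain is an MDP with one action. Both are stable.

**Policies and natures.** A *history* is a sequence $x_0a_0x_1\dots x_n$ with $a_i\in\Gamma(x_i)$ and $x_{i+1}\in\mathrm{Post}(x_i,a_i)$. Its states form a *path*. A *policy* $\pi$ maps each history to a distribution on the enabled actions. A *nature* $\theta$ maps each history and enabled action to a feasible distribution. Together they induce a measure $\Pr^{\pi,\theta}$ on infinite histories.

The *trace* of an infinite path is $L(x_0)L(x_1)\cdots$, and $\mathrm{Inf}$ is the set of states it visits infinitely often. The event of visiting a set $W$ is written $\Diamond W$.

**Parity automata.** Throughout, $\mathcal N=(\Sigma,Q,q_0,\delta,\alpha)$ is a nondeterministic parity automaton, with nonempty successor sets $\delta(q,\ell)\subseteq Q$ and colors $\alpha:Q\to\mathbb N$. A nonempty set of colored states is *accepting* if its largest color is even. A run is accepting if its set $\mathrm{Inf}$ is. We write $\mathcal L$ for the language of $\mathcal N$, and also for the event that the trace lies in it.

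Missing transitions are modeled by a rejecting sink. Several initial states are modeled by a fresh initial state that carries all their transitions.

In the *letter game*, Adam repeatedly picks a letter and Eve extends a run from $q_0$ by a transition on that letter. Eve wins if the run is accepting or the word is not in $\mathcal L$. The automaton is *GFG* if she has a winning strategy [3], [10].

**Products.** The IMDP $\mathcal M\times\mathcal N$ has states $(x,q)$, colored $\alpha(q)$, and starts in $(x_0,q_0)$. Its actions at $(x,q)$ are the pairs $(a,q')$ with $a\in\Gamma(x)$ and $q'\in\delta(q,L(x))$. Such an action leads only to states $(x',q')$, with the bounds of $(x,a,x')$. In particular, nature sees $q'$ before it chooses. Let $\mathrm{Acc}$ be the event that the automaton's run is accepting, and put
$$\mathrm{Sem}(\mathcal M)=\sup_\pi\inf_\theta{\Pr}_{\mathcal M}^{\pi,\theta}(\mathcal L),\qquad \mathrm{Syn}(\mathcal M)=\sup_\sigma\inf_\theta{\Pr}_{\mathcal M\times\mathcal N}^{\sigma,\theta}(\mathrm{Acc}).$$
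The automaton is *good for* a class of IMDPs if $\mathrm{Sem}=\mathrm{Syn}$ on that class. It is *GFM* if it is good for MDPs.

**End components and fair walks.** For $B\subseteq X$, let $\Gamma_B(x)=\{a\in\Gamma(x):\mathrm{Post}(x,a)\subseteq B\}$. The *inner edges* of $B$ are the pairs $x\to x'$ with $x\in B$ and $x'\in\mathrm{Post}(x,a)$ for some $a\in\Gamma_B(x)$. A nonempty set $B$ is an *end component* if each of its states has an outgoing inner edge and the inner edges make $B$ strongly connected.

A random infinite path from a fixed vertex of a finite graph is a *fair walk* if there is a $c>0$ such that, given any prefix of positive probability, each edge leaving the current vertex is taken next with probability at least $c$. A fair walk need not be Markovian. A *BSCC* is a strongly connected component that no edge leaves.

**Classical facts.** We use three results, none of which concerns interval uncertainty.

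- **(F1)** Every nondeterministic parity automaton has an equivalent deterministic parity automaton. For a Büchi automaton, one can be constructed in exponential time [11].
- **(F2)** A finite MDP with a parity objective has a pure positional optimal policy. For rational probabilities, its values can be computed in polynomial time [4].
- **(F3)** In a non-stochastic, turn-based two-player game on a finite graph with an $\omega$-regular winning condition, one player has a finite-memory winning strategy [12].

## III. Which Automata Are Good, and Why?

**Theorem 3.1.** Let $\mathcal N$ be a nondeterministic parity automaton.

1. The following are equivalent:
   - (a) $\mathrm{Sem}(\mathcal C)=1$ implies $\mathrm{Syn}(\mathcal C)=1$ for every finite Markov chain $\mathcal C$;
   - (b) $\mathcal N$ is GFM;
   - (c) $\mathcal N$ is good for stable IMDPs.
2. $\mathcal N$ is good for all IMDPs if and only if it is GFG.

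We begin with two standard lemmas and include their proofs.

A *resolver* $\rho$ on $\mathcal M$ builds a run online: it chooses $q_{n+1}\in\delta(q_n,L(x_n))$ as a function of $x_0\dots x_n$. Let $\mathrm{Acc}_\rho$ be the event that this run is accepting.

**Lemma 3.2.** For every IMDP $\mathcal M$, policy $\pi$ and resolver $\rho$,
$$\inf_\theta{\Pr}^{\pi,\theta}(\mathrm{Acc}_\rho)\le\mathrm{Syn}(\mathcal M)\le\mathrm{Sem}(\mathcal M).$$

*Proof.* Play $\pi$ and $\rho$ together in the product. The automaton's moves are then determined by the history in $\mathcal M$, so every nature of the product acts as a nature of $\mathcal M$. This gives the first inequality.

The second is Kuhn's averaging argument [13]. Let $\sigma$ be a product policy. For a history $h=x_0a_0\dots x_n$ and an enabled action $a_n$, put
$$w(h,a_n)=\sum_{q_1,\dots,q_{n+1}}\ \prod_{i=0}^n\sigma(\hat h_i)(a_i,q_{i+1}).$$
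The sum ranges over the runs on $L(x_0)\dots L(x_n)$, and $\hat h_i$ is the corresponding product history ending in $(x_i,q_i)$. Let $\pi_\sigma(h)$ be proportional to $w(h,\cdot)$, and arbitrary if these weights all vanish.

We have $\sum_a w(x_0,a)=1$ and $\sum_{a'}w(hax',a')=w(h,a)$. So the product of the probabilities that $\pi_\sigma$ gives to $a_0,\dots,a_n$ telescopes to $w(h,a_n)$. Now take a nature $\theta$ of $\mathcal M$ and let it act in the product by ignoring the automaton. Then $\Pr^{\pi_\sigma,\theta}$ is the $\mathcal M$-marginal of $\Pr^{\sigma,\theta}$. An accepting run has its word in $\mathcal L$, so $\Pr^{\pi_\sigma,\theta}(\mathcal L)\ge\Pr^{\sigma,\theta}(\mathrm{Acc})$. Hence $\pi_\sigma$ guarantees at least as much as $\sigma$. ∎

**Lemma 3.3** (cf. [6], [7]).

1. In a fair walk, $\mathrm{Inf}$ is almost surely a BSCC. Each BSCC reachable from the start equals $\mathrm{Inf}$ with positive probability.
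2. In a stable IMDP, under any policy and nature, $\mathrm{Inf}$ is almost surely an end component.

*Proof.* Fix an edge $u\to v$ and a time $m$. The probability that $u$ is visited at least $k$ times after time $m$, with none of the first $k$ such visits followed by $v$, is at most $(1-c)^k$. Let $k\to\infty$ and take the union over all $m$ and all edges. This shows that $\mathrm{Inf}$ is almost surely closed under edges. It is strongly connected, because the path eventually stays in it and keeps visiting all of it. Finally, a reachable BSCC is entered with positive probability and is never left.

For the second claim, use the same estimate with a state–action pair $(x,a)$ in place of $u$, with $v\in\mathrm{Post}(x,a)$ and $c=\eta$. Almost surely, every pair used infinitely often satisfies $\mathrm{Post}(x,a)\subseteq\mathrm{Inf}$. The path then eventually uses only inner edges of $\mathrm{Inf}$, which is therefore an end component. ∎

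### A. Stable IMDPs

**Proposition 3.4.** Let $\mathcal N$ satisfy (a) and let $\mathcal M$ be stable. There is a resolver $\rho$ such that, for every policy $\pi$, some policy $\pi'$ satisfies
$${\Pr}^{\pi',\theta}(\mathrm{Acc}_\rho)\ \ge\ {\Pr}^{\pi,\theta}(\mathcal L)\qquad\text{for every nature }\theta .$$

*Proof.* By (F1), take a deterministic parity automaton $\mathcal D$ for $\mathcal L$. Let $\mathcal P=\mathcal M\times\mathcal D$, with state set $V$, initial state $v_0$ and labels inherited from $\mathcal M$. Since $\mathcal D$ is deterministic, we may identify the actions, histories, policies, natures and resolvers of $\mathcal P$ with those of $\mathcal M$. The IMDP $\mathcal P$ is stable, and a path from $v_0$ has its trace in $\mathcal L$ exactly when its set $\mathrm{Inf}$ is accepting.

*The target.* Choose a maximal family $B_1,\dots,B_k$ of pairwise disjoint accepting end components of $\mathcal P$, and let $W$ be its union. By maximality, every accepting end component meets $W$. Lemma 3.3(2) therefore gives
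$${\Pr}^{\pi,\theta}(\mathcal L)\le{\Pr}^{\pi,\theta}(\Diamond W)\qquad\text{for all }\pi,\theta. \tag{1}$$
Let $U\supseteq W$ be the set of states that have a path to $W$. If $v_0\notin U$, both sides of (1) vanish and there is nothing to prove. So assume $v_0\in U$.

*The chain.* Define a graph $G$ on $U$ as follows.

- A vertex of $B_i$ has exactly its outgoing inner edges of $B_i$.
- A vertex $v\in U\setminus W$ has an edge to every state of $U\cap\mathrm{Post}(v,a)$, for every $a\in\Gamma(v)$.

Every path of $G$ is a path of $\mathcal P$. Conversely,
$$\text{every path of }\mathcal P\text{ that ends at its first visit to }W\text{ is a path of }G. \tag{2}$$
In particular, every vertex of $G$ can reach $W$, so the BSCCs of $G$ are exactly $B_1,\dots,B_k$.

Let $\mathcal C$ be the labeled Markov chain that starts in $v_0$ and follows a uniformly chosen outgoing edge of $G$ at each step. Each $B_i$ is accepting, so $\mathrm{Sem}(\mathcal C)=1$ by Lemma 3.3(1).

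*The resolver.* By (a) and (F2), some pure positional policy $r:U\times Q\to Q$ accepts almost surely in $\mathcal C\times\mathcal N$. Under $r$, that product is a fair walk on the graph $H$ with edges
$$(v,q)\to(v',r(v,q))\qquad\text{for }v\to v'\text{ in }G,$$
where $(v,q)$ has color $\alpha(q)$. By Lemma 3.3(1),
$$\text{every BSCC of }H\text{ reachable from }(v_0,q_0)\text{ is accepting.} \tag{3}$$
Extend $r$ to $V\times Q$ by arbitrary legal choices, and let $\rho$ be the resolver $q_{n+1}=r(v_n,q_n)$.

*The comparison.* Let $\pi'$ follow $\pi$ until the first visit to $W$. If that visit is in $B_i$, then from there on $\pi'$ chooses uniformly from $\Gamma_{B_i}(v)$ at each state $v$.

Fix a nature $\theta$, and condition on a history of positive probability that ends at its first visit to $W$. By (2), the pairs $(v_n,q_n)$ so far form a path of $H$ from $(v_0,q_0)$. Afterwards they move only along edges of $H$. By stability, each outgoing edge has probability at least $\eta/|A|$, whatever the history. The continuation is thus a fair walk on $H$, and it is almost surely accepting by Lemma 3.3(1) and (3).

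Summing over these histories and using (1), we get
$${\Pr}^{\pi',\theta}(\mathrm{Acc}_\rho)\ge{\Pr}^{\pi',\theta}(\Diamond W)={\Pr}^{\pi,\theta}(\Diamond W)\ge{\Pr}^{\pi,\theta}(\mathcal L).\qquad∎$$

*Proof of Theorem 3.1(1).* Markov chains are MDPs, and MDPs are stable, so (c) implies (b) and (b) implies (a). Assume (a) and let $\mathcal M$ be stable. For every policy $\pi$, Proposition 3.4 and Lemma 3.2 give
$$\inf_\theta{\Pr}^{\pi,\theta}(\mathcal L)\le\inf_\theta{\Pr}^{\pi',\theta}(\mathrm{Acc}_\rho)\le\mathrm{Syn}(\mathcal M)\le\mathrm{Sem}(\mathcal M).$$
Taking the supremum over $\pi$ yields (c). ∎

**Remark 1.** We used only that every feasible distribution is supported on $\mathrm{Post}(x,a)$ and gives each of its elements probability at least $\eta$. Theorem 3.1(1) therefore also holds when the intervals are replaced by arbitrary nonempty sets of distributions with this property. They need not be polytopes, or even convex.

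### B. General IMDPs

*Proof of Theorem 3.1(2).* If $\mathcal N$ is GFG, Eve's winning strategy applied to the trace is a resolver $\rho$ with $\mathrm{Acc}_\rho=\mathcal L$. Lemma 3.2 then gives $\mathrm{Sem}=\mathrm{Syn}$ for every IMDP.

Suppose $\mathcal N$ is not GFG. The letter game has an $\omega$-regular winning condition, so Adam has a finite-memory winning strategy by (F3). As in [10, Lemma 14], we turn this strategy into a model.

Let $S$ be its set of memory states, enlarged so that each $s\in S$ records the current automaton state $q(s)$, and let $s_0$ be the initial one. In memory state $s$, Adam plays a letter $L(s)$. If Eve answers $q'\in\delta(q(s),L(s))$, he moves to a memory state $\mathrm{next}(s,q')$, which records $q'$.

Let $\mathcal M$ have states $S$, initial state $s_0$, labeling $L$ and one action. Give each transition $s\to\mathrm{next}(s,q')$ the interval $[0,1]$, and all other transitions the interval $[0,0]$. Every infinite path $s_0s_1\dots$ describes a play won by Adam. Its trace is therefore in $\mathcal L$, while the run $q(s_0)q(s_1)\dots$ is rejecting. In particular, $\mathrm{Sem}(\mathcal M)=1$.

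In the product, let nature answer the choice $q'$ at $(s,q(s))$ by putting all probability on $\mathrm{next}(s,q')$. Every visited state then has the form $(s,q(s))$, so the run is rejecting under every policy. Hence $\mathrm{Syn}(\mathcal M)=0$. ∎

**Example 1** *(The two classes differ).* Consider the usual Büchi automaton for $\mathbf{FG}\,p$. It waits in a non-accepting state and may jump at any time to an accepting state, from which a letter without $p$ leads to a rejecting sink. It satisfies (a): jump when the Markov chain enters a BSCC.

Take a one-action IMDP with states $x_0,x_1,x_2$, where $p$ fails only at $x_1$. The transitions $x_0\to x_0$ and $x_0\to x_1$ have the interval $[\varepsilon,1]$, with $0\le\varepsilon\le\frac12$. The transitions $x_1\to x_2$ and $x_2\to x_2$ have probability $1$. Every path satisfies $\mathbf{FG}\,p$, so $\mathrm{Sem}=1$. For $\varepsilon>0$, also $\mathrm{Syn}=1$. For $\varepsilon=0$, nature stays in $x_0$ until the automaton jumps and then moves to $x_1$, so $\mathrm{Syn}=0$.

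**Remark 2** *(State-only histories).* Our histories record actions, as in [5], [9], while those of [1] record only states. The proofs of $\mathrm{Sem}\le\mathrm{Syn}$ and the construction for non-GFG automata apply unchanged to either convention. Only the averaging in Lemma 3.2 uses past actions.

The two conventions give the same values. Indeed, a parity IMDP has a pure positional policy and a positional nature, each optimal against all history-dependent opponents ([5, Prop. 8], which rests on the positional determinacy of stochastic parity games [4]). For both $\mathcal M\times\mathcal N$ and $\mathcal M\times\mathcal D$, such a pair is available under either convention. So Theorem 3.1 also holds with state-only histories.

## IV. Reachability and Qualitative Analysis

The algorithms of [1] for stable IMDPs start from the next two statements. The second is [1, Thm. 5.1]. Both are proved in the appendix.

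**Corollary 4.1.** Let $\mathcal M$ be stable, let $\mathcal N$ be GFM, and let $T$ be the union of the accepting end components of $\mathcal M\times\mathcal N$. Then
$$\mathrm{Sem}(\mathcal M)=\sup_\sigma\inf_\theta{\Pr}^{\sigma,\theta}_{\mathcal M\times\mathcal N}(\Diamond T).$$

Write $\mathcal M_x$ for $\mathcal M$ with initial state $x$.

**Corollary 4.2.** Let $\mathcal M$ be stable, with rational bounds. If $\mathcal N$ is GFM, the states $x$ with $\mathrm{Sem}(\mathcal M_x)=0$ and those with $\mathrm{Sem}(\mathcal M_x)=1$ can be computed in time polynomial in $\mathcal M$ and $\mathcal N$. For an arbitrary nondeterministic Büchi automaton $\mathcal N$, they can be computed in time polynomial in $\mathcal M$ and exponential in $\mathcal N$.

## V. Conclusion

In a stable IMDP, almost every path that satisfies the specification visits a target $W$ determined by the transition graph and the specification. One Markov chain contains all finite paths up to their first visit to $W$ and then satisfies the specification almost surely. A positional resolver for this chain is correct because its reachable BSCCs are accepting, and nature cannot change those components. Once nature can remove edges, it can instead play Adam's strategy in the letter game, and only GFG automata are good for all such models.

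## Appendix

### A. Proof of Corollary 4.1

By Theorem 3.1, it suffices to prove the formula for $\mathrm{Syn}(\mathcal M)$. The product is stable, so almost every accepting path visits $T$ by Lemma 3.3(2). This gives "$\le$".

For "$\ge$", change a policy at its first visit to $T$: pick an accepting end component $B$ containing the current state, and from then on choose uniformly from $\Gamma_B$. Under every nature, the continuation is a fair walk on the inner edges of $B$. By Lemma 3.3(1), it has $\mathrm{Inf}=B$ almost surely. ∎

### B. Proof of Corollary 4.2

Let $\mathcal N$ be GFM, so that $\mathrm{Sem}(\mathcal M_x)=\mathrm{Syn}(\mathcal M_x)$. As in [1], fix one feasible distribution for each state and enabled action, for instance by starting from the lower bounds and assigning the remaining mass greedily. This gives an MDP $\mathcal M'$, and $\mathrm{Syn}(\mathcal M_x)\le\mathrm{Syn}(\mathcal M'_x)$ because nature may always use these distributions.

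By (F2), take a pure positional optimal policy for $\mathcal M'_x\times\mathcal N$ and play it in $\mathcal M_x\times\mathcal N$. All natures then yield fair walks on the same graph, so Lemma 3.3(1) applies.

- If $\mathrm{Syn}(\mathcal M'_x)=1$, every reachable BSCC of this graph is accepting. Hence $\mathrm{Syn}(\mathcal M_x)=1$.
- If $\mathrm{Syn}(\mathcal M'_x)>0$, some accepting BSCC is reachable. Hence $\mathrm{Syn}(\mathcal M_x)\ge\eta^{|X||Q|}>0$.

Thus $\mathcal M$ and $\mathcal M'$ have the same states of value $0$ and the same states of value $1$. By (F2), these can be computed in polynomial time.

For an arbitrary Büchi automaton, first determinize it in exponential time by (F1). A deterministic automaton is GFG, and hence GFM by Theorem 3.1(2). ∎
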